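# Inertial Manifolds for Nonlinear Functional Differential Equations with One Linear Discrete-Delay Term: A Necessary and Sufficient Condition on the Delay Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study systems
$$\dot x(t)=Ax(t-r)+F\Big(t,x(t),\int_{-r}^0G(\theta,Ax(t+\theta))\,d\theta\Big)$$
whose nonlinearity is smooth in the state, with bounds uniform in time and a Jacobian that is Lipschitz in time. We determine the matrices $A$ for which the bounded long-time dynamics of every such system is exactly that of a Lipschitz ordinary differential equation. This happens if and only if $A$ is diagonalizable over the reals and its nonzero eigenvalues have pairwise distinct moduli. In that case the system, cut off outside any prescribed ball, has an inertial manifold with exponential tracking. No smallness of the delay or the nonlinearity, and no monotonicity, is required. For every other $A$ we construct an autonomous $C^\infty$ system of this form with two distinct bounded solutions that approach each other faster than any exponential.

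**Keywords:** Functional differential equations, nonlinear control systems, semigroups, inertial manifolds, small solutions.

## 1. Introduction

Our aim is to decide when the replacement of a nonlinear functional differential equation (FDE) by an ordinary differential equation (ODE) can be made exact for large times. Banks (Ref. 1), building on Ref. 2, approximated FDE control systems by ODE systems on finite intervals. He kept the discrete delays in the linear part and treated the nonlinearity as a perturbation. He closed by proposing such approximations as a tool for qualitative studies. For that purpose convergence on finite intervals is not enough. One wants a single ODE that carries all the long-time behavior.

We answer this question for the systems
$$\dot x(t)=Ax(t-r)+F\big(t,x(t),m(x_t)\big),\qquad m(\phi)=\int_{-r}^0G(\theta,A\phi(\theta))\,d\theta, \tag{1}$$
under the smoothness hypotheses (H1), (H2) of section 2. If $A$ is invertible, $m$ is a general smooth distributed delay. If $A$ is singular, the memory is required to act through $Ax$. The four systems computed in Ref. 1, with bounded controls, have this form. The answer depends on the following condition.

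**(M)** *$A$ is diagonalizable over $\mathbb R$, and its nonzero eigenvalues, listed with multiplicity, have pairwise distinct moduli.*

If (M) holds, then for every delay, every such nonlinearity and every ball there is an ODE which reproduces exactly the solutions that stay in the ball for all time. The same ODE tracks, at an exponential rate, the solutions that stay there for positive time (Theorem 3.1). If (M) fails, there is a smooth autonomous system (1), with that same matrix $A$, for which no Lipschitz reduction exists (Theorem 4.1).

Compact invariant sets of smooth retarded equations have finite dimension (Ref. 3), but this does not produce a Lipschitz ODE. Inertial manifolds for small delays go back to Ryabov and Driver; see Chicone (Ref. 4). The most general existence results known to us are those of Anikushin (Refs. 5 and 6), who extends work of R. A. Smith, and those of Buza and Haller (Ref. 7). In their applications to delay equations, the Lipschitz constant of the nonlinearity must be dominated by a spectral gap or must satisfy a frequency inequality. Such conditions cannot be forced by raising the dimension. If $A$ has a nonzero eigenvalue, the gaps between the real parts of the characteristic roots tend to zero, and the norm of the transfer function on vertical lines does not. Discrete Lyapunov functions (Ref. 8) give structural results without smallness, but they need monotone cyclic feedback.

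The closest precedent concerns parabolic equations. Kostianko and Zelik (Ref. 9) treated a similarly critical problem for periodic reaction-diffusion-advection equations. They obtained inertial manifolds in the scalar case by a multiplicative change of variables, and a counterexample for systems; see also Kukavica (Ref. 10).

Several of our tools are borrowed. Weighted Fourier estimates are used as in Miklavčič (Ref. 11). The passage from a cone estimate to a manifold is standard (Refs. 5 and 12). Our integrating factor is modeled on Ref. 9 and on the similarity principle for generalized analytic functions (Ref. 13). Producing superexponential decay by passing from each mode to the next is an idea of Refs. 14, 15 and 9. The new ingredients are a resolvent estimate that survives arbitrarily large real Lipschitz perturbations (Lemma 3.3) and the exact mode transfers for delay equations in section 4.

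As for notation, $x_t(\theta)=x(t+\theta)$, and $|\cdot|$ is the norm of whichever space is at hand. Rescaling time replaces $A$ by $rA$ and does not affect (M), so we take $r=1$. The state space is $Z=\mathbb R^n\times L_2^n(-1,0)$, and $z(t)=(x(t),x_t)$. We write $a(D)$ for the Fourier multiplier with symbol $a(\xi)$, and $\delta q(t)=q(t)-q(t-1)$.

## 2. Abstract Formulation and Preparation of the System

Two hypotheses are in force throughout.

**(H1)** $G:[-1,0]\times\mathbb R^n\to\mathbb R^l$ is of class $C^2$.

**(H2)** $F(t,\eta,m)$ is $C^1$ in $(\eta,m)$, and $t\mapsto F(t,0,0)$ is bounded and measurable on $\mathbb R$. For each bounded set $\mathscr D$, the Jacobian of $F$ with respect to $(\eta,m)$ is bounded and Lipschitz in $(t,\eta,m)$ on $\mathbb R\times\mathscr D$.

**Remark 2.1.** Hypothesis (H2) covers control systems $F=f(\eta,m,u(t))+v(t)$ with $f\in C^2$, $u$ bounded and Lipschitz, and $v$ bounded and measurable. There is no growth condition.

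**Definition 2.1.** An *ODE reduction of (1) at level $R$* consists of a bounded linear map $P:Z\to\mathbb R^N$, maps $\Phi_t:\mathbb R^N\to Z$ with $P\Phi_t=\mathrm{id}$, and an equation
$$\dot p=V(t,p). \tag{2}$$
Here $V$ is measurable in $t$, and $\Phi_t$ and $V(t,\cdot)$ are Lipschitz uniformly in $t$. We require that every solution of (1) on $\mathbb R$ with $|x|\le R$ satisfy $z(t)=\Phi_t(p(t))$ for a solution $p$ of (2).

Fix $R$ and put
$$K=|A|+1,\qquad \mathscr Lx(t)=\dot x(t)+Kx(t)-Ax(t-1).$$
The solution semigroup $S(t)$ of $\mathscr Lx=0$ on $Z$ is eventually compact and exponentially stable. The equation $\mathscr Lx=h$ is equivalent to
$$z(t)=S(t-s)z(s)+\int_s^tS(t-\tau)(h(\tau),0)\,d\tau$$
(Refs. 1 and 2). For $z=(\eta,\phi)\in Z$ define
$$I_z(\theta)=\int_\theta^0A\phi,\qquad [z]=|\eta|+|I_z(-1)|+\int_{-1}^0|I_z(\theta)|\,d\theta .$$

Let $\omega$ be a large parameter. In this section and the next, constants $C,c>0$, and terms $o(1)$ as $\omega\to\infty$, depend only on $A$, $G$, $R$ and the bounds in (H2). Constants $C_\omega$ may also depend on $\omega$. We replace (1) by a prepared equation
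$$\mathscr Lx(t)=g(t,z(t)). \tag{3}$$

**Lemma 2.1.** There is a bounded set $\mathscr B\subset Z$ and, for each large $\omega$, a map $g:\mathbb R\times Z\to\mathbb R^n$, measurable in $t$, with the following properties.

(a) $|g|\le C$, $g=0$ for $|z|\ge2\omega^2$, and
$$|g(t,z_1)-g(t,z_2)|\le C[z_1-z_2]+C\omega^{-2}|z_1-z_2|. \tag{4}$$
In particular, (3) is globally well posed in forward time.

(b) If a solution of (3) has $|z(s)|\le2\omega^2$, then $z(t)\in\mathscr B$ for all $t\ge s+C\log\omega$.

(c) If two solutions of (3) lie in $\mathscr B$ on an interval and $y=z_1-z_2$, then on that interval
$$g(t,z_1)-g(t,z_2)=a(t)(x_1(t)-x_2(t))+k(t,-1)I_{y(t)}(-1)+\int_{-1}^0k_\theta(t,\theta)I_{y(t)}(\theta)\,d\theta. \tag{5}$$
The real matrices $a,k$ and their Lipschitz constants are bounded by $C$.

(d) If $x$ solves one of (1), (3) on $[s,t]$ and $|x|\le R$ on $[s-1,t]$, then it solves the other on $[s+1,t]$.

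(e) If $G$ is linear in its second argument, then $g(t,\cdot)$ has a derivative that is Lipschitz uniformly in $t$.

**Proof:** Let $\vartheta(\eta,m)$ be smooth and compactly supported, with $\vartheta(\phi(0),m(\phi))=1$ whenever $\sup|\phi|\le R$. Put
$$\tilde F=F(t,0,0)+\vartheta(\eta,m)\{F(t,\eta,m)-F(t,0,0)+K\eta\}.$$
The difference $F-F(t,0,0)$ is an integral of the Jacobian. Hence $\tilde F$ is bounded, say by $M_1$, and its Jacobian is globally bounded and Lipschitz in $(t,\eta,m)$.

If $|\mathscr Lx|\le\sqrt nM_1$, then $|z(t)|\le Ce^{-c(t-s)}|z(s)|+M_2$ for some constant $M_2$. Set
$$R_1=\max(R,M_2+1),\qquad R_2=(K+|A|)R_1+\sqrt nM_1,$$
$$\mathscr B=\{(\phi(0),\phi):\ \sup|\phi|\le R_1,\ \operatorname{Lip}\phi\le R_2\}.$$
Then (b) holds for any $g$ bounded by $\sqrt nM_1$. Property (d) holds if, in addition, $g$ agrees on $\mathscr B$ with $g_0(t,z)=\tilde F(t,\eta,m(\phi))$. Indeed, either equation gives $|\dot x|\le R_2$ on $[s,t]$, so the state lies in $\mathscr B$ on $[s+1,t]$.

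For $z_i=(\eta_i,\phi_i)\in\mathscr B$, the mean value formula gives
$$g_0(t,z_1)-g_0(t,z_2)=a(\eta_1-\eta_2)+\int_{-1}^0k(\theta)A(\phi_1-\phi_2)(\theta)\,d\theta .$$
Here $a$ is an average of $\tilde F_\eta$, and $k$ is the product of an average of $\tilde F_m$ and an average of the Jacobian of $G(\theta,\cdot)$. Elements of $\mathscr B$ are equi-Lipschitz. Therefore $k$ is Lipschitz in $\theta$, and $a,k$ are Lipschitz in $t$ along solutions lying in $\mathscr B$. Integration by parts gives (5) for $g_0$. It also gives $|g_0(t,z_1)-g_0(t,z_2)|\le C[z_1-z_2]$ on $\mathscr B$.

Extend each component of $g_0$ by McShane's formula $\inf_{z'\in\mathscr B}\{g_{0,j}(t,z')+C[z-z']\}$, and truncate it at $\pm M_1$. Call the result $g_1$. It is measurable in $t$ because $\mathscr B$ is separable. If $G$ is linear, the formula for $g_0$ already has the required bounds on all of $Z$, and we take $g_1=g_0$ instead. Finally let $g=\chi(|z|^2/\omega^4)g_1$, where $\chi$ is smooth, $0\le\chi\le1$, $\chi=1$ on $[0,1]$ and $\chi=0$ on $[4,\infty)$. ∎

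## 3. Resolvent Estimates and Exact Reduction

In this section we assume (M). By a linear change of coordinates, made before applying Lemma 2.1, we may take $A=\operatorname{diag}(\mu_1,\dots,\mu_n)$. We use only those $\omega$ for which every $|\mu_j|\omega$ lies within $1/10$ of $2\pi\mathbb Z$. Dirichlet's approximation theorem provides arbitrarily large such $\omega$.

Let $\|v\|^2=\int_{\mathbb R}\omega^{2t}|v(t)|^2dt$. Under the isometry $v\mapsto\omega^tv$ onto $L_2$, the operator $\mathscr L$ becomes the diagonal multiplier with entries
$$\Delta_j(\xi)=\sigma+i\xi-\mu_j\omega e^{-i\xi},\qquad \sigma=K-\log\omega .$$
For $\mu_j\ne0$ put $\Omega_j=(\mu_j^2\omega^2-\sigma^2)^{1/2}=|\mu_j|\omega+o(1)$.

**Lemma 3.1.** If $\mu_j\neq0$, then
$$|\Delta_j(\xi)|\ge c\big(1+\big||\xi|-\Omega_j\big|\big),\qquad \xi\in\mathbb R. \tag{6}$$
The inverse $\mathscr R=\mathscr L^{-1}$ exists, and for every set $E$ of measure at most $C\log\omega$,
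$$\|\mathscr Rh\|\le C\|h\|,\qquad \|1_E\mathscr Rh\|\le o(1)\|h\|. \tag{7}$$

**Proof:** If $\mu_j=0$, then $|\Delta_j|\ge|\sigma|\to\infty$, and (7) is clear for that component. Otherwise drop the index and, by symmetry, let $\xi\ge0$. With $\varrho=|\sigma+i\xi|$ and $\vartheta=\xi+\arg(\sigma+i\xi)-\arg\mu$, we have
$$|\Delta|^2=(\varrho-|\mu|\omega)^2+4\varrho|\mu|\omega\sin^2(\vartheta/2). \tag{8}$$
First,
$$\big|\varrho-|\mu|\omega\big|=\frac{|\xi^2-\Omega^2|}{\varrho+|\mu|\omega}\ge\tfrac12|\xi-\Omega|.$$
Next, $\tfrac12\le\vartheta'\le2$ for $\xi\ge\Omega/2$, and $\vartheta(\Omega)$ is within $1/5$ of $\pm\pi/2$ modulo $2\pi$. Hence $|\sin(\vartheta/2)|\ge c$ for $|\xi-\Omega|\le\frac12$. This proves (6) and the first part of (7).

On $\Sigma=\{|\Delta|\le\omega^{1/4}\}$ we have $||\xi|-\Omega|\le C\omega^{1/4}$ and $|\sin(\vartheta/2)|\le C\omega^{-3/4}$. Thus $|\Sigma|\le C\omega^{-1/2}$. The multiplier $1_\Sigma/\Delta$ maps $L_2$ to $L_\infty$ with norm at most $C|\Sigma|^{1/2}$, and the rest of $1/\Delta$ is bounded by $\omega^{-1/4}$. So this component of $1_E\mathscr R$ has norm at most $C(1+|E|^{1/2})\omega^{-1/4}$. ∎

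Since $\mathscr R$ is bounded but need not be small, a Neumann series cannot absorb a large perturbation. We remove the perturbation with an integrating factor instead. In the next two lemmas the constants may depend on $\Lambda$.

**Lemma 3.2.** Let $b:\mathbb R\to\mathbb R$ satisfy $|b|\le\Lambda$ and $\operatorname{Lip}b\le\Lambda$. For large $\Omega$ there is a smooth complex function $q$ such that
$$|\operatorname{Re}q|\le C,\qquad|\dot q|+\Omega|\delta q|\le C\log\Omega,\qquad|\dot q+i\Omega\,\delta q-b|\le C\Omega^{-1/2}. \tag{9}$$

**Proof:** Convolution with a real band-limited mollifier gives a real function $b_1$ with spectrum in $|\xi|\le\sqrt\Omega$, such that $|b_1|+|\dot b_1|\le C$ and $|b-b_1|\le C\Omega^{-1/2}$. Choose a real even $\zeta\in C_c^\infty(-4,4)$ with $\sum_j\zeta(\xi-2\pi j)=1$.

The operator $d/dt+i\Omega\delta$ has symbol $d(\xi)=i\xi+i\Omega(1-e^{-i\xi})$, and
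$$|d(\xi)|^2=\xi^2+4\Omega(\Omega+\xi)\sin^2(\xi/2).$$
For $1\le|j|\le\sqrt\Omega$ write $\xi=2\pi j+\eta$ and $n_j=\zeta(\eta)/d(\xi)$. Then
$$|n_j|\le\frac C{|j|+\Omega|\eta|},\qquad|n_j'|\le\frac{C\Omega}{(|j|+\Omega|\eta|)^2}.$$
Consequently $|n_j|_{L_2}^2\le C/(\Omega|j|)$ and $|n_j'|_{L_2}^2\le C\Omega/|j|^3$. The kernel of a multiplier $n$ has $L_1$ norm at most $C(|n|_{L_2}|n'|_{L_2})^{1/2}$. This norm is therefore at most $C/|j|$ for $n_j$, and likewise at most $C/j^2$ for $n_j/(i\xi)$. Applying these two multipliers to $\dot b_1$, we see that $q_j=n_j(D)b_1$ satisfies
$$|q_j|\le C/j^2,\qquad|\dot q_j|\le C/|j|,\qquad\dot q_j+i\Omega\,\delta q_j=\zeta(D-2\pi j)b_1.$$

For $j=0$ put $n_0=i\xi\zeta(\xi)/(1-e^{-i\xi})$. This multiplier is smooth and compactly supported, and its kernel is real. Hence
$$q_0(t)=(i\Omega)^{-1}\int_0^tn_0(D)b_1$$
is purely imaginary. It satisfies $|\dot q_0|\le C/\Omega$ and $i\Omega\,\delta q_0=\zeta(D)b_1$.

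The sum $q=\sum_{|j|\le\sqrt\Omega}q_j$ satisfies $\dot q+i\Omega\,\delta q=b_1+\dot q_0$, and (9) follows. ∎

**Lemma 3.3.** Let $b(t)$ be a real $n\times n$ matrix with $|b|\le\Lambda$ and $\operatorname{Lip}b\le\Lambda$. If $\omega$ is large enough, depending only on $A$ and $\Lambda$, then every real $h$ with $\|h\|<\infty$ satisfies
$$\|h\|\le C\|h-b\mathscr Rh\|. \tag{10}$$

**Proof:** We multiply all functions by $\omega^t$, so that in this proof $\|\cdot\|$ is the ordinary $L_2$ norm.

Fix $j$ with $\mu_j\ne0$ and write $\Omega=\Omega_j$. We first show that
$$\|v\|\le C\|(\Delta_j(D)-b_{jj})v\| \tag{11}$$
whenever $v$ has spectrum in $|\xi-\Omega|\le2\sqrt\omega$.

Put $v=e^{i\Omega t}\psi$ and $\lambda=\sigma+i\Omega$. Since $|\lambda|=|\mu_j|\omega$, the operator $\Delta_j(D)$ becomes
$$T=d/dt+\lambda(1-\mathscr U),$$
where $\mathscr U\psi(t)$ is $\psi(t-1)$ times a constant of modulus one. By (6), $\|\chi\|\le C\|T\chi\|$ for all $\chi\in H^1(\mathbb R)$. Since $\|\dot\psi\|\le2\sqrt\omega\|\psi\|$, we also have
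$$\|(1-\mathscr U)\psi\|\le C\omega^{-1/2}\|T\psi\|.$$
Take $q$ from Lemma 3.2 for the function $b_{jj}$. Direct calculation gives
$$e^qT(e^{-q}\psi)=T\psi-\dot q\psi+\lambda(1-e^{\delta q})\mathscr U\psi .$$
By (9), $\lambda(1-e^{\delta q})=-i\Omega\,\delta q+O(\omega^{-1}\log^2\omega)$. The right side therefore equals
$$(T-b_{jj})\psi+(b_{jj}-\dot q-i\Omega\,\delta q)\psi+i\Omega\,\delta q\,(1-\mathscr U)\psi+o(1)\mathscr U\psi .$$
Because $\operatorname{Re}q$ is bounded, we obtain
$$\|\psi\|\le C\|(T-b_{jj})\psi\|+o(1)\big(\|\psi\|+\|T\psi\|\big).$$
Together with $\|T\psi\|\le\|(T-b_{jj})\psi\|+\Lambda\|\psi\|$, this proves (11).

Now let $w=\mathscr Rh$ and $e=h-bw$. Let $\zeta_j(\xi)=\zeta((\xi-\Omega_j)/\sqrt\omega)$, where $\zeta\in C_c^\infty(-2,2)$ equals one on $[-1,1]$. The first absolute moment of the kernel of $\zeta_j(D)$ is $O(\omega^{-1/2})$. Hence the commutator of $\zeta_j(D)$ with $b$ has norm $O(\omega^{-1/2})$. By (M) and (6), $|\Delta_i|\ge c\omega$ on the support of $\zeta_j$ for every $i\ne j$. Thus $\|\zeta_j(D)w_i\|\le o(1)\|h\|$ for $i\neq j$.

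Apply $\zeta_j(D)$ to the equation $\Delta_j(D)w_j=\sum_ib_{ji}w_i+e_j$ and use (11). This gives
$$\|\zeta_j(D)w_j\|\le C\|e\|+o(1)\|h\|.$$
The frequencies near $-\Omega_j$ are controlled in the same way, because $w_j$ is real. The remaining frequencies contribute $o(1)\|h\|$ by (6), and so do the components with $\mu_j=0$. Hence $\|w\|\le C\|e\|+o(1)\|h\|$. Since $\|h\|\le\Lambda\|w\|+\|e\|$, (10) follows. ∎

By Lemma 3.1, no characteristic root of $\mathscr L$ has real part $-\log\omega$. Let $P$ be the finite-rank spectral projection for the roots to the right of this line, and let $Q=1-P$. Since $S(t)$ is eventually compact, there is $\epsilon>0$ such that
$$|S(t)Q|\le C_\omega\omega^{-t}e^{-\epsilon t},\qquad|S(-t)P|\le C_\omega\omega^te^{-\epsilon t},\qquad t\ge0$$
(Ref. 16, section V.3).

**Lemma 3.4.** For large $\omega$, the difference $y=z_1-z_2$ of any two solutions of (3) on any interval $[s,t]$ satisfies
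$$\sup_{s\le\tau\le t}\omega^\tau|y(\tau)|+\|1_{[s,t]}y\|\le C_\omega\big(\omega^s|Qy(s)|+\omega^t|Py(t)|\big). \tag{12}$$

**Proof:** Denote the bracket on the right by $d$. Let $h=g(\cdot,z_1)-g(\cdot,z_2)$ on $[s,t]$ and $h=0$ elsewhere. Put
$$\mathbf w(\tau)=\int_{-\infty}^\tau S(\tau-\rho)Q(h(\rho),0)\,d\rho-\int_\tau^\infty S(\tau-\rho)P(h(\rho),0)\,d\rho .$$
This is the state of a solution of $\mathscr Lw=h$ with finite weighted norm. Hence $\mathbf w(\tau)=(w(\tau),w_\tau)$ with $w=\mathscr Rh$. We have
$$\|\mathbf w\|\le C\omega\|h\|,\qquad\sup_\tau\omega^\tau|\mathbf w(\tau)|\le C_\omega\|h\|.$$
On $[s,t]$,
$$y^0(\tau):=y(\tau)-\mathbf w(\tau)=S(\tau-s)Qy(s)+S(\tau-t)Py(t).$$
The left side of (12), computed for $y^0$, is at most $C_\omega d$. It therefore suffices to prove $\|h\|\le C_\omega d$.

We first estimate the memory terms. In the weighted space, $d/dt$ has an inverse $\partial^{-1}$ of norm $1/\log\omega$. Let $W=\partial^{-1}Aw$. The equation $\mathscr Lw=h$ gives
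$$W(\cdot-1)=w+\partial^{-1}(Kw-h).$$
It follows that $\|W(\cdot+\theta)\|=\omega^{-1-\theta}\|W(\cdot-1)\|\le C\omega^{-1-\theta}\|h\|$. Since $I_{\mathbf w(\tau)}(\theta)=W(\tau)-W(\tau+\theta)$, we conclude that
$$\kappa(\tau):=|w(\tau)+I_{\mathbf w(\tau)}(-1)|+\int_{-1}^0|I_{\mathbf w(\tau)}(\theta)|\,d\theta\quad\text{satisfies}\quad\|\kappa\|\le\frac{C\|h\|}{\log\omega}. \tag{13}$$
Note that $[\mathbf w]\le2|w|+\kappa$.

By Lemma 2.1(b), each $z_i$ passes through at most three consecutive periods in $[s,t]$. In the first, $|z_i|>2\omega^2$. The second has length at most $C\log\omega$. In the third, $z_i\in\mathscr B$. Let $J$ be the interval on which both solutions are in their third period. Let $E$ be the union of the two second periods and the set of points of $J$ within distance one of its ends. Define
$$b(\tau)=\{a(\tau)-k(\tau,-1)\}\min\{1,\operatorname{dist}(\tau,\mathbb R\setminus J)\}\quad\text{on }J,$$
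and $b=0$ elsewhere. Then $b$ and its Lipschitz constant are bounded independently of $\omega$.

We estimate $h-bw$ on each part of $[s,t]$. On $J\setminus E$ we use (5), and on $E$ we use (4). At the remaining times, either $h=0$, or one solution is in $\mathscr B$ and the other has norm above $2\omega^2$. In both cases $|h|\le C\omega^{-2}|y|$. Altogether,
$$|h-bw|\le C\big(1_E|w|+\kappa+\omega^{-2}|\mathbf w|+1_{[s,t]}|y^0|\big)\quad\text{on }\mathbb R.$$
By (7) and (13), $\|h-bw\|\le o(1)\|h\|+C_\omega d$. Lemma 3.3 now gives $\|h\|\le C_\omega d$. ∎

**Theorem 3.1.** Assume (M), (H1) and (H2), and let $R,\gamma>0$. Then (1) has an ODE reduction at level $R$ with the following further properties.

(i) For each solution $p$ of (2) we have $\Phi_t(p(t))=(x(t),x_t)$, where $x$ solves (1) on every interval $[s,t]$ such that $|x|\le R$ on $[s-2,t]$.

(ii) For each solution of (1) on $[t_0,\infty)$ with $|x|\le R$ on $[t_0-1,\infty)$, there is a solution $p$ of (2) with
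$$|z(t)-\Phi_t(p(t))|\le C'e^{-\gamma(t-t_0)},\qquad t\ge t_0+1.$$

(iii) $N$, $P$, $C'$ and the Lipschitz constants depend on $F$ only through the bounds in (H2). For fixed bounds, $\Phi_t$ depends only on the values of $F$ up to time $t$. If $F$ is autonomous, so are $\Phi$ and $V$.

(iv) If $G$ is linear in its second argument, then $\Phi_t$ and $V(t,\cdot)$ are $C^1$.

**Proof:** Fix $\omega\ge e^\gamma$ for which Lemma 3.4 holds, and identify $PZ$ with $\mathbb R^N$. Since $g$ is bounded, every solution of (3) satisfies
$$|Qz(t)|\le C_\omega\big(\omega^{s-t}|Qz(s)|+1\big),\qquad t\ge s.$$
Call a solution of (3) on $\mathbb R$ *slow* if $Qz$ is bounded. A slow solution has $|Qz|\le C_\omega$.

Fix $s<t$, and consider the map that sends an initial value $z(s)\in PZ$ to $Pz(t)$. It is continuous, and by (12) it is injective with Lipschitz inverse. Its range is therefore closed, and it is open by invariance of domain. So for each $p\in PZ$ there is a solution $z^s$ with $Qz^s(s)=0$ and $Pz^s(t)=p$.

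For $s'<s$, (12) gives $|z^{s'}(\tau)-z^s(\tau)|\le C_\omega\omega^{s-\tau}$ on $[s,t]$. Thus $z^s$ converges, as $s\to-\infty$, to a slow solution $z(\cdot\,;p)$ with $Pz(t;p)=p$. For the difference $y$ of two slow solutions, letting $s\to-\infty$ in (12) gives
$$\sup_{\tau\le t}\omega^\tau|y(\tau)|+\|1_{(-\infty,t]}y\|\le C_\omega\omega^t|Py(t)|. \tag{14}$$
Hence $z(\cdot\,;p)$ is unique, and $\Phi_t(p)=z(t;p)$ is Lipschitz uniformly in $t$. Every slow solution satisfies $z(t)=\Phi_t(Pz(t))$ for all $t$. This identity and the Lipschitz bound show that $\Phi_t(p)$ is continuous in $t$.

Let $\mathscr A$ be the generator of $S(t)$, and set
$$V(t,p)=\mathscr Ap+P\big(g(t,\Phi_t(p)),0\big).$$
Projections of slow solutions solve (2). By uniqueness for (2), all its solutions arise in this way. A solution of (1) on $\mathbb R$ with $|x|\le R$ solves (3) by Lemma 2.1(d), and it is slow. We have thus obtained an ODE reduction. Assertion (i) follows from Lemma 2.1(d), and (iii) is clear from the construction.

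In (ii), $z$ solves (3) from time $s=t_0+1$ on. For $T>s$ let $z_T$ be the slow solution with $Pz_T(T)=Pz(T)$. By (12), $|z(\tau)-z_T(\tau)|\le C_\omega\omega^{s-\tau}$ on $[s,T]$. In particular $Pz_T(s)$ is bounded. Passing to the limit along a convergent subsequence gives (ii).

For (iv), let $p_i\to p$, $v_i\to v$ and $\epsilon_i\to0$, and consider
$$y_i=\{z(\cdot\,;p_i+\epsilon_iv_i)-z(\cdot\,;p_i)\}/\epsilon_i .$$
By (14) and (3), the $\mathbb R^n$-components of $y_i$ are locally bounded and locally equi-Lipschitz on $(-\infty,t]$. Every subsequence therefore has a further subsequence that converges locally uniformly. By Lemma 2.1(e), the limit $y$ solves the variational equation along $z(\cdot\,;p)$. It has $Py(t)=v$ and $\|1_{(-\infty,t]}y\|<\infty$.

There is only one such $y$. Indeed, solutions of the variational equation on $[s,t]$ are limits of difference quotients, so they obey (12). Apply (12) to the difference of two candidates, along a sequence $s\to-\infty$ on which its weighted value tends to zero.

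Thus $y_i$ converges, and the limit is linear in $v$. So $\Phi_t$ is strictly differentiable everywhere, and hence $C^1$. The same follows for $V(t,\cdot)$. ∎

If (1) is autonomous and has a bounded absorbing set, we choose $R$ so that this set lies in the open ball. The manifold $\Phi(\mathbb R^N)$ then contains the global attractor and tracks every solution.

## 4. Necessity of the Condition

If (M) fails, $A$ has an invariant plane on which, in a suitable basis, it is one of
$$\text{(I) }\begin{pmatrix}\mu&0\\0&\iota\mu\end{pmatrix},\qquad\text{(II) }\mu e^{\beta J},\qquad\text{(III) }\begin{pmatrix}\mu&\mu\\0&\mu\end{pmatrix},\qquad\text{(IV) }\begin{pmatrix}0&1\\0&0\end{pmatrix}.$$
Here $\mu\ne0$ is real, $\iota=\pm1$, $0<\beta<\pi$, and $J$ is rotation by a right angle. We set $\iota=1$ outside case (I) and $\beta=0$ outside case (II). Until Theorem 4.1 we work in this plane, in cases (I)–(III). We begin with the bilinear system
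$$\dot y(t)=Ay(t-1)+U(t)y(t). \tag{15}$$

The construction proceeds in overlapping stages indexed by large integers $k$. Stage $k$ is the set of $t$ for which $s=\sqrt t-k$ lies in $[-0.05,1.05]$. Let $\varepsilon_k=(1/k,(\log k)/k)$.

A family of functions, one for each stage, is *regular* if for each parity of $k$ it has the form $f(\varepsilon_k,s,t)$, where $f(\varepsilon,s,\theta)$ is $C^\infty$ for $\varepsilon$ near $0$ and is $2$-periodic in $\theta$. Its *limit* is $f(0,s,\theta)$. For example, $\hat s=(t-k^2)/(2k)=s+s^2/(2k)$ is regular with limit $s$. Regularity is local in $s$. Since $\varepsilon_{k+1}$ is a smooth function of $\varepsilon_k$, regular constants remain regular when the index is shifted.

The quantities $k\dot s$, $k(\sqrt t-\sqrt{t-1})$ and $k(\sqrt{t+1}-\sqrt t)$ are smooth in $(1/k,s)$, with limit $\frac12$. Hence differentiation and unit shifts preserve regularity. Suppose also that $\lambda/k$ is a regular constant with limit $\lambda_\infty$, and that $\psi$ is regular with $f(\varepsilon,s,\theta-1)=\iota f(\varepsilon,s,\theta)$. By Taylor's formula,
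$$T_\lambda\psi:=\dot\psi+\lambda\{\psi(t)-\iota\psi(t-1)\} \tag{16}$$
is then regular, with the same symmetry. On limits, $T_\lambda$ acts as $\partial_\theta+\frac12\lambda_\infty\partial_s$.

Let $\varpi=2\pi$ if $\iota=1$, and $\varpi=\pi$ if $\iota=-1$. Fix a value of $\log\mu$. After division by $k$, the implicit function theorem solves
$$\lambda_k+\log\lambda_k=\log\mu+i\varpi k,$$
with $\lambda_k/k$ regular and tending to $i\varpi$. Thus
$$\lambda_ke^{\lambda_k}=\mu\iota^k,\qquad\operatorname{Re}\lambda_k=-\log k+O(1). \tag{17}$$
The difference $\nu=\lambda_{k+1}-\lambda_k$ solves $\nu+\log(1+\nu/\lambda_k)=i\varpi$. So $\nu$ is regular, and $k(\nu-i\varpi)$ is regular with limit $-1$.

**Lemma 4.1.** For large $t$ there are a smooth real matrix $U$ and a complex solution $Y$ of (15) such that, on stage $k$,
$$Y(t)=c_ke^{\lambda_k(t-k^2)}D_k\Psi_k(t). \tag{18}$$
Here $c_k\ne0$, $D_k$ is $1$ or $\operatorname{diag}(1,1/k)$, and $|\Psi_k|\ge c>0$. The function $\Psi_k$ and each of its derivatives are bounded uniformly in $k$. Moreover,
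$$|Y(t)|\le\exp(-\tfrac12t\log t+Ct).$$
The matrix $U$ equals $\beta J+e^{\beta tJ}\tilde Ue^{-\beta tJ}$ with $\tilde U$ regular.

**Proof:** Once (18) holds, comparison on the overlaps gives $\log|c_{k+1}/c_k|=-2k\log k+O(k)$, and the decay estimate follows. It remains to construct $Y$.

*Case (I).* Write $\lambda=\lambda_k$, $\lambda'=\lambda_{k+1}$ and
$$E=e^{\nu(t-k^2)}=\iota^ke^{i\varpi t}\exp\{2k(\nu-i\varpi)\hat s\}.$$
Both $E$ and $1/E$ are regular and have the symmetry required for (16). By (17), $\iota e^{-\nu}=\lambda'/\lambda$. Therefore
$$T_\lambda E=0,\qquad T_{\bar\lambda}\bar E=0,\qquad T_{\bar\lambda}E=\nu(1-\bar\lambda/\lambda)E.$$
The constant $\kappa=\{\nu(1-\bar\lambda/\lambda)\}^{-1}$ is regular. Let $\chi(s)$ rise smoothly from $0$ to $1$ on $[0.2,0.4]$, and put
$$\psi=T_{\bar\lambda}\{\chi\,(\kappa E+\bar\kappa\bar E)\}.$$
Then $\psi=0$ for $s\le0.2$ and $\psi=E$ for $s\ge0.45$. The operators $T_\lambda$ and $T_{\bar\lambda}$ commute, so their product has real coefficients. Hence $T_\lambda\psi$ is *real*. It is regular and supported in $0.2\le s\le0.5$.

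Since $T_{\lambda'}(1/E)=0$, we may repeat this construction with $(\lambda',-\nu,1/E)$ and a cutoff that falls from $1$ to $0$ on $[0.6,0.8]$. We obtain a regular $\tilde\psi$, equal to $1/E$ for $s\le0.6$ and to $0$ for $s\ge0.85$. The function $T_{\lambda'}\tilde\psi$ is real, regular and supported in $0.6\le s\le0.9$.

Let $(a,b)=(1,2)$ for even $k$, and $(a,b)=(2,1)$ for odd $k$. Then $A_{aa}=\mu\iota^k$ and $A_{bb}=\mu\iota^{k+1}$. Define
$$Y_a=c_ke^{\lambda'(t-k^2)}\tilde\psi,\qquad Y_b=c_ke^{\lambda(t-k^2)}\psi .$$
By (17) and the location of the supports,
$$\dot Y_b-A_{bb}Y_b(t-1)=(T_\lambda\psi)Y_a,\qquad\dot Y_a-A_{aa}Y_a(t-1)=(T_{\lambda'}\tilde\psi)Y_b .$$
This is (15) with a real, regular, off-diagonal $U$. The stages match if $c_{k+1}=c_ke^{\lambda'(2k+1)}$. At every time, one component of $\Psi_k$ equals $1$ or $E$.

*Case (II).* Take the solution just constructed for the matrix $\operatorname{diag}(\mu,\mu)$, and multiply it by $e^{\beta tJ}$.

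*Case (III).* Write $T=T_{\lambda_k}$. For a regular $\psi$ that is $1$-periodic in $\theta$, put
$$\varphi(t)=(k/\lambda_k)(T\psi)(t+1),\qquad Y=c_ke^{\lambda_k(t-k^2)}(\psi,\varphi/k).$$
The first equation of (15) holds with the first row of $U$ equal to zero. The second holds with $U_{21}=u_1/k$ and $U_{22}=u_2$ if and only if
$$T\varphi=u_1\psi+u_2\varphi . \tag{19}$$
On limits, $T=\partial_\theta+i\pi\partial_s$ and $\varphi=T\psi/(2\pi i)$. On any closed $s$-interval where the limit of $\operatorname{Im}(\varphi\bar\psi)$ does not vanish, (19) has a unique real solution $(u_1,u_2)$ for large $k$, and this solution is regular.

Let $B$ be a large constant. Put $\alpha=-B(1+(-1)^ki)$ and $u_*=i\pi\alpha^2/2$, which is real. For $\psi=e^{2\pi ijt+a\hat s}$ with $j\in\{0,1\}$, the ratios $\varphi/\psi$ and $T\varphi/\psi$ are constants that depend smoothly on $(\varepsilon_k,a)$. Their limits are $(a+2j)/2$ and $i\pi(a+2j)^2/2$. By the implicit function theorem there are regular constants $a_k\to\alpha$ (for $j=0$) and $a_k'\to-\alpha-2$ (for $j=1$) such that $T\varphi=u_*\psi$ exactly. Also let
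$$a_k''=2k(\nu-2\pi i)+\frac{k}{k+1}\,a_{k+1},$$
which is regular with limit $\bar\alpha-2$.

Let $\chi_1,\chi_2,\chi_3$ rise from $0$ to $1$ on $[0.1,0.2]$, $[0.6,0.7]$ and $[0.8,0.9]$, respectively. Define
$$\psi=(1-\chi_2)e^{a_k(\hat s-1/2)}+\chi_1\exp\big\{2\pi it+\big((1-\chi_3)a_k'+\chi_3a_k''\big)(\hat s-\tfrac12)\big\}.$$
For $s\le0.8$, the limit of the second exponential divided by that of the first has modulus $e^{(2B-2)(s-1/2)}$. Hence the limit of $\varphi/\psi$ is $\alpha/2+O(Be^{-cB})$ for $s\le0.3$, and $-\alpha/2+O(Be^{-cB})$ for $0.55\le s\le0.8$. For $s\ge0.8$ its imaginary part is $-\frac12\operatorname{Im}\alpha$, because $-\alpha$ and $\bar\alpha$ have the same imaginary part. For fixed large $B$, (19) is therefore uniquely solvable on these three intervals.

On $0.25\le s\le0.58$, (19) holds with $(u_1,u_2)=(u_*,0)$. By uniqueness the definitions agree on the overlaps. On this middle interval the limit of $(\psi,\varphi)$ is $(e_1+e_2,\frac\alpha2(e_1-e_2))$, where $e_1,e_2$ are nonvanishing exponentials. So $\Psi_k=(\psi,\varphi)$ is bounded away from zero throughout the stage.

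Finally, for $s\ge0.9$, $Y_1$ is an exponential with exponent $\lambda_{k+1}+a_{k+1}/(2k+2)$. Stage $k+1$ begins with the same exponent, and $Y_1$ determines $Y_2$. The stages thus match for a suitable $c_{k+1}$. ∎

By a *test functional* we mean a map $\phi\mapsto\int_{-1}^0\Gamma\phi$, where $\Gamma$ is a smooth matrix kernel with compact support in $(-1,0)$.

**Lemma 4.2.** There are smooth real $U$ and $y$ satisfying (15) on $\mathbb R$, both constant near $-\infty$, which agree for large $t$ with the $U$ and $\operatorname{Re}Y$ of Lemma 4.1. The zeros of $y$ are isolated.

There is also a map $\ell\phi=(\phi(0),\int_{-1}^0\Gamma_0\phi)$, with a smooth matrix kernel $\Gamma_0$, such that $\ell y_t\ne0$ for all $t$. For every test functional $\pi_0$, the matrix
$$\gamma(t)=(\pi_0y_t)(\ell y_t)^{\mathsf T}/|\ell y_t|^2 \tag{20}$$
and all its derivatives are $O(t^{-j})$ as $t\to\infty$, for every $j$.

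**Proof:** Start with a scalar kernel $\Gamma_0$ that equals $0$ near $-1$ and $1$ near $0$. Let $k\le\sqrt t\le k+1$ and $e(t)=|c_ke^{\lambda_k(t-k^2)}|$. Since $|e^{\lambda_k\theta}|\le Ck$ on $[-1,0]$, three integrations by parts give
$$\int_{-1}^0\Gamma_0(\theta)e^{\lambda_k\theta}\Psi_k(t+\theta)\,d\theta=\Psi_k(t)/\lambda_k+O(k^{-2}).$$
Because $\lambda_k/k\to i\varpi$, every complex number $\zeta$ satisfies $|\operatorname{Re}\zeta|+k|\operatorname{Re}(\zeta/\lambda_k)|\ge c|\zeta|$. Apply this to a component of $D_k^{-1}Y(t)$ whose modulus is at least $ce(t)$. For $y=\operatorname{Re}Y$ we obtain
$$|\ell y_t|\ge ck^{-2}e(t).$$
The same argument, with $\lambda_k\Psi_k+\dot\Psi_k$ in place of the integral, shows that $y$ and $\dot y$ have no common zero for large $t$.

The $i$-th derivative of $\ell y_t$ is $O(k^{i+1})e(t)$. Repeated integration by parts shows that $\pi_0y_t$ and all its derivatives are $O(k^{-j})e(t)$ for every $j$. This proves the assertion about (20).

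Choose a large $t_0$ with $y(t_0)\ne0$. At each of the finitely many zeros $t'\in[t_0,t_0+1]$ of $y$, we have $Ay(t'-1)=\dot y(t')\ne0$. Redefine $y$ on $(-\infty,t_0]$ as a smooth plane curve that avoids the origin, is constant near $-\infty$, and is unchanged near $t_0$ and near the points $t'-1$. Extend $U$ smoothly from $[t_0,\infty)$ so that it vanishes near $-\infty$.

The residual $\varrho=\dot y-Ay(\cdot-1)-Uy$ vanishes for $t\ge t_0+1$ and near every zero of $y$. Adding $\varrho y^{\mathsf T}/|y|^2$ to $U$ restores (15). Now $\ell y_t$ can vanish only at the points $t'$, where $y_{t'}\neq0$. Adjoining a test functional to $\ell$ removes these zeros and preserves the estimates. ∎

We next remove the time dependence without enlarging the system. The idea is to store a clock in the history of the solution.

**Lemma 4.3.** There are a test functional $\pi_0$, a function $F\in C_c^\infty$ and a bounded smooth $x^0:\mathbb R\to\mathbb R^2$ such that, for all small $|\epsilon|$, the function $x=x^0+\epsilon y$ solves
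$$\dot x(t)=Ax(t-1)+F(\pi_0x_t,\ell x_t)\quad\text{on }\mathbb R.$$

**Proof:** Let $\chi$ be smooth, equal to $1$ on $(-\infty,\frac12]$, positive on $(-\infty,1)$ and zero on $[1,\infty)$. For small $\rho_1>0$, consider the following flow of points $q=(\rho,\phi_1,\phi_2,\phi_3)\in\mathbb R\times\mathbb T^3$:
$$\dot\rho=-\rho^2e^{-1/\rho}\chi(\rho/\rho_1),\qquad\dot\phi_1=\pi,\qquad\dot\phi_2=2\pi+\tfrac\pi2e^{-1/(2\rho)},\qquad\dot\phi_3=3\pi+\beta .$$
The exponentials are read as zero for $\rho\le0$. The compact set $\mathscr M=[0,\rho_1]\times\mathbb T^3$ is invariant. It contains a trajectory $q(t)$ that equals
$$\big(1/\log t,\ \pi t,\ 2\pi t+\pi\sqrt t,\ (3\pi+\beta)t\big)$$
for large $t$. Along this trajectory $\rho$ decreases strictly from $\rho_1$ to $0$, so we may regard functions of $t$ as functions of $\rho$. By Lemma 4.2, each matrix (20) becomes a smooth function $\gamma(\rho)$ on $[0,\rho_1]$, flat at $0$.

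We claim that $U(t)=\hat U(q(t))$ with $\hat U$ smooth. For large $t$, decompose $\tilde U$ by a partition of unity $\sum_k\zeta(\sqrt t-k)=1$ subordinate to the stages. In each term $\zeta(s)f(\varepsilon_k,s,\theta)$, substitute
$$s=(\phi_2-2\phi_1)/\pi-k,\qquad\theta=\phi_1/\pi,$$
and compute $\varepsilon_k$ with $e^{1/(2\rho)}-s$ in place of $k$. The sum over all integers $k$ is periodic in the angles and smooth up to $\rho=0$. Also $\beta t=\phi_3-3\phi_1$. This defines $\hat U$ for small $\rho$. Away from $\rho=0$, $U$ is a smooth function of $\rho$ alone. A cutoff in $\rho$ joins the two descriptions.

Let $\sigma^q(\theta)$ be the value of $\rho+\sum_j\cos\phi_j$ at time $\theta$ on the trajectory that starts at $q$. The frequencies $\pi$, $2\pi$, $3\pi+\beta$ are distinct. So there are seven test functions on $(-1,0)$ biorthogonal to the constant $1$ and to the cosines and sines with these frequencies. On $\mathscr M$ the vector field is within $O(\rho_1)$ of a constant field in $C^1$. The seven moments of $\sigma^q$ are therefore within $O(\rho_1)$, in $C^1$, of $(\rho,\cos\phi_j,-\sin\phi_j)$. For small $\rho_1$ they embed $\mathscr M$.

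On an interval with rational ends, $y$ can be everywhere parallel to at most one direction. Hence there is a vector $v\ne0$ to which $y$ is parallel on no interval. Put
$$X^q=\sigma^qv,\qquad x^0(t)=X^{q(t)}(0),\qquad H(q)=(X^q)'(0)-AX^q(-1).$$
Then $x^0_t=X^{q(t)}$ on $[-1,0]$, and $\dot x^0(t)=Ax^0(t-1)+H(q(t))$.

Let $\mathscr T_q$ be the range of the derivative of $q\mapsto X^q$. Define $\Pi_0=1$ and, for $\rho=\rho(t)$,
$$\Pi_\rho\phi=\phi-y_t\,\langle\ell y_t,\ell\phi\rangle/|\ell y_t|^2 .$$
This operator is constant near $\rho_1$, and we extend it there by continuity. Its kernel is spanned by $y_t$, while the elements of $\mathscr T_q$ are parallel to $v$. So $\Pi_\rho$ is injective on $\mathscr T_q$ for every $q\in\mathscr M$.

For any test functional, $\pi_0\Pi_\rho=\pi_0-\gamma(\rho)\ell$ depends continuously on $\rho\in[0,\rho_1]$. By compactness we can choose one test functional $\pi_0$, containing the seven moments of the $v$-component, such that $\pi_0-\gamma(\rho)\ell$ is injective on $\mathscr T_q$ for every $q\in\mathscr M$. Define
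$$\Theta(q,\xi)=\big(\pi_0X^q+\gamma(\rho)\xi,\ \ell X^q+\xi\big).$$
By the choice of $\pi_0$, the map $\Theta$ is injective on $\mathscr M\times\{0\}$, and its derivative is injective at each point of that set. After $\gamma$ and $\hat U$ are extended smoothly in $\rho$, it therefore embeds a neighborhood of $\mathscr M\times\{0\}$.

Let $\xi'$ denote the first two coordinates of $\xi$. There is $F\in C_c^\infty$ such that
$$F(\Theta(q,\xi))=H(q)+\hat U(q)\xi'$$
for $q\in\mathscr M$ and small $\xi$. For $x=x^0+\epsilon y$, (20) gives $(\pi_0x_t,\ell x_t)=\Theta(q(t),\epsilon\ell y_t)$. Since $y$ is bounded, for small $\epsilon$ we obtain
$$F(\pi_0x_t,\ell x_t)=H(q(t))+\epsilon U(t)y(t)=\dot x(t)-Ax(t-1).\qquad∎$$

**Theorem 4.1.** For a real $n\times n$ matrix $A$, the following are equivalent.

(a) $A$ satisfies (M).

(b) Every system (1) satisfying (H1) and (H2) has an ODE reduction at every level.

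(c) Every autonomous system (1) with $F\in C_c^\infty$ and $G(\theta,\xi)=\Gamma(\theta)\xi$, $\Gamma\in C^\infty$, has an ODE reduction at every level.

(d) Every bilinear system (15) in $\mathbb R^n$, with $U$ and all its derivatives bounded, has an ODE reduction at every level.

If (M) fails, each of the classes in (c) and (d) contains a system with two distinct bounded solutions on $\mathbb R$ whose difference is $O(e^{-\gamma t})$ as $t\to\infty$ for every $\gamma$.

**Proof:** Theorem 3.1 shows that (a) implies (b), and (b) contains (c) and (d).

Two solutions as in the last assertion exclude a reduction at any level that bounds them both. Indeed, their projections $Pz_1$ and $Pz_2$ would be distinct solutions of (2). By Gronwall's inequality, $|Pz_1(t)-Pz_2(t)|\ge ce^{-Ct}$ for $t\ge0$, which is impossible. So it remains to prove the last assertion.

In cases (I)–(III), Lemmas 4.2 and 4.3 give the solutions in the invariant plane. To pass to $\mathbb R^n$, let $U$ vanish on a complement of the plane. Choose a linear map $B$ onto the plane such that $BA$ is the identity on it. Replace $x_t$ by $BAx_t$ in the arguments of $F$, and cut off the resulting function far from the solutions. The system then has the form required in (c).

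In case (IV), take a smooth $y_1$ that equals $1$ for $t\le-2$, is positive for $t<0$, and vanishes for $t\ge0$. Put $y_2(t)=\dot y_1(t+1)$, which is supported in $[-3,-1]$. Then $y$ solves (15) with the single nonzero entry $U_{21}=\dot y_2/y_1$, extended by zero. Also $y=0$ for $t\ge0$.

For an autonomous example, take $x^0=(0,\tanh t)$ and $x^1=x^0+\epsilon y$ with $\epsilon>0$ small. Both curves can be parametrized by their second coordinate $\xi\in(-1,1)$. Write
$$\dot x^i(t)-Ax^i(t-1)=H_i(\xi),\qquad x^1_1=\varrho(\xi).$$
The function $H_0$ is rational and smooth on $[-1,1]$. The difference $H_1-H_0$ is smooth and supported in a compact interval on which $\varrho>0$. Both curves solve (1) with
$$F(x)=H_0(x_2)+x_1(H_1-H_0)(x_2)/\varrho(x_2),$$
extended to a function in $C_c^\infty(\mathbb R^n)$. They are distinct, and they coincide for $t\ge0$. ∎

Adding the term $-Kx(t)$ outside a large ball makes the autonomous counterexamples dissipative. The two solutions then lie in the global attractor.

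## 5. Examples

**Example 5.1.** Every $1\times1$ matrix satisfies (M). Theorem 3.1 therefore applies to Examples 4.1–4.4 of Ref. 1 with bounded measurable controls, for instance to
$$\dot x(t)=x(t)\sin x(t)+x(t-1)+u(t).$$
The dimension $N$ is uniform over each $L_\infty$-bounded set of controls. One may add arbitrary smooth distributed-delay nonlinearities of the form (1), with no sign condition.

**Example 5.2.** Consider Pyragas' delayed feedback (Ref. 17) through one channel:
$$\dot x(t)=f(x(t))+b\,c^{\mathsf T}\{x(t-r)-x(t)\},\qquad f\in C^2(\mathbb R^n,\mathbb R^n),\quad b,c\in\mathbb R^n\setminus\{0\}.$$
Here $A=bc^{\mathsf T}$ satisfies (M) exactly when $c^{\mathsf T}b\ne0$. In that case the closed loop has a $C^1$ ODE reduction at every level, whatever the plant, the gain and the delay.

**Example 5.3.** A diagonal matrix whose entries have distinct moduli satisfies (M). For $n\ge2$ the identity matrix does not, and neither does any matrix with a nonreal eigenvalue. Thus, for $n\ge2$, each alternative in Theorem 4.1 holds on a nonempty open set of matrices.

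## 6. Concluding Remarks

In Ref. 1 the confinement of discrete delays to the linear part was regarded as a limitation of the method. For long-time behavior this structure is useful. It fixes the high-frequency spectrum independently of the solution. Under (M), the components interact only weakly at the frequencies that matter, and the real diagonal terms can be removed by an integrating factor of bounded modulus.

The results have limits. The dimension $N$ produced by the proof is very large, and we make no computational claim for it. For a controlled system, $\Phi_t$ depends on the past of the control, so (2) is not a memoryless realization of the input-output map. Theorem 4.1 concerns all nonlinearities at once, and a particular system may have a reduction even though (M) fails. We have not treated several discrete delays.

Finally, when $A$ is singular, the requirement that the memory act through $Ax$ cannot be dropped. The function $y_1$ from case (IV) solves
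$$\dot y(t)=c(t)\int_{-1}^0y(t+\theta)\,d\theta$$
with a smooth, compactly supported $c$, and it vanishes for $t\ge0$. So this equation has no reduction at level one. Purely distributed models, such as the chemostat equations mentioned at the end of Ref. 1, are thus not covered by our theorem, and a reduction for them would have to use their particular structure.
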